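\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Kh}{\widehat K}
\newcommand{\alev}{\widetilde\ell}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{On Fast Leverage Score Sampling: a Short Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leverage score sampling compresses a kernel matrix to a number of columns
governed by its effective dimension. The algorithms BLESS and BLESS-R of Rudi,
Calandriello, Carratino and Rosasco do this while scoring only a fraction of
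the columns. Their guarantee was proved by two separate inductions, five
sampling lemmas and an operator Bernstein inequality. In this paper, we give one
short proof for both algorithms, using only calculus, linear algebra and
Markov's inequality. The two rounds of sampling are handled by composing an
elementary inequality with itself, and accuracy and sample size are read from
two blocks of the same matrix. The numerical constants improve. We also show
that the printed statement needs two corrections, both in line with the appendix
of the original paper, and we prove it with these corrections.
\end{abstract}

\section{Introduction}

Kernel methods work with positive semidefinite matrices that are often too large
to store, and a common remedy is to keep a weighted sample of the columns.
Sampling by ridge leverage scores needs few columns \cite{alaoui}, but the scores
are expensive and must themselves be estimated from samples
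\cite{alaoui,musco,squeak}. BLESS and its variant BLESS-R \cite{bless} do so along
a decreasing sequence of regularization parameters. At each level they draw a
uniform pool of columns, and then resample the pool using scores from the previous
level. The main theorem of \cite{bless}, Theorem~1 there, says that every level
yields accurate scores from a small sample.

We give a simpler proof of this theorem, based on three observations. First, the
exponential moment bound for a round of sampling has the same form as the
quantity it bounds. Two rounds therefore take one line, and the pool need not be
shown to be accurate. Second, the sample size is controlled by one extra diagonal
entry of the matrix that controls accuracy, so it needs no probabilistic argument
of its own. Third, the moment bound follows from a differential inequality
$g''\le g'$ in one real variable. No matrix concentration theorem is quoted, and
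neither Lieb's concavity theorem nor the Golden--Thompson inequality is used. The
complete proof is in Appendix~\ref{app:proof}.

\section{Leverage score sampling with BLESS}

We recall the scores and the algorithms, review earlier proofs, and then state
the theorem.

\subsection{Leverage score sampling}

Let $\Kh\in\R^{n\times n}$ be symmetric positive semidefinite, with
$\Kh_{ii}\le\kappa^2$ for some $\kappa>0$ and all $i\in[n]=\{1,\dots,n\}$. For
$\la>0$, the leverage scores and the effective dimension are
\[
\ell(i,\la)=\big(\Kh(\Kh+\la nI)^{-1}\big)_{ii},
\qquad
\deff(\la)=\sum_{i=1}^n\ell(i,\la).
\]
Put $C=\Kh/n$ and let $v_1,\dots,v_n$ be the columns of $C^{1/2}$. Then
$v_i^\top v_j=\Kh_{ij}/n$, $C=\sum_i v_iv_i^\top$, and
\begin{equation}\label{eq:lev}
\ell(i,\la)=v_i^\top(C+\la I)^{-1}v_i\le\min\Big\{\frac{\kappa^2}{\la n},\,1\Big\}.
\end{equation}

\subsection{Approximate leverage scores}

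Let $J=(j_1,\dots,j_M)$ be a list of indices, possibly with repetitions, and write
$|J|=M$. Given positive weights $A=\diag(a_1,\dots,a_M)$, the approximate scores are
\[
\alev_J(i,\la)=(\la n)^{-1}
\big(\Kh_{ii}-\Kh_{J,i}^\top(\Kh_{J,J}+\la nA)^{-1}\Kh_{J,i}\big),
\]
where the second term is absent if $J$ is empty. With $V=(v_{j_1},\dots,v_{j_M})$,
the Woodbury identity
$(VA^{-1}V^\top+\la I)^{-1}=\la^{-1}\big(I-V(V^\top V+\la A)^{-1}V^\top\big)$ gives
\begin{equation}\label{eq:alev}
\alev_J(i,\la)=v_i^\top(C_{J,A}+\la I)^{-1}v_i,
\qquad
C_{J,A}=\sum_{k=1}^M \frac{v_{j_k}v_{j_k}^\top}{a_k}.
\end{equation}

\subsection{The two algorithms}

Both algorithms start from $J_0=\emptyset$ and produce $(J_h,A_h)$ at the levels
$\la_h=\la_0q^{-h}$, $h\in[H]$. They are Algorithms~1 and~2 of \cite{bless}, with
sample sizes rounded up to integers. We describe level $h$.

\medskip\noindent
{\bf Algorithm 1 (BLESS).} Write $s_i=\alev_{J_{h-1}}(i,\la_h)$.
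\begin{enumerate}
\item Draw a pool $U=(u_1,\dots,u_R)$ i.i.d.\ uniformly from $[n]$, with
$R=\lceil q_1\min\{\kappa^2/\la_h,n\}\rceil$.
\item Set $d_h=\frac nR\sum_r s_{u_r}$ and $M=\lceil q_2d_h\rceil$. If $d_h=0$, then
$J_h$ is empty.
\item Draw $M$ positions $r\in[R]$ i.i.d.\ with probabilities
$p_r=ns_{u_r}/(Rd_h)$. For each of them, append $u_r$ to $J_h$ with weight $RMp_r/n$.
\end{enumerate}

\noindent
{\bf Algorithm 2 (BLESS-R).} Write $s_i=\alev_{J_{h-1}}(i,\la_{h-1})$ and
$p_i=\min\{q_2s_i,1\}$.
\begin{enumerate}
\item Put each $i\in[n]$ in a pool independently with probability
$\beta=\min\{q_2\kappa^2/(\la_hn),1\}$.
\item Append each $i$ of the pool to $J_h$ independently with probability
$p_i/\beta$, with weight $p_i$.
\end{enumerate}
Here $p_i\le\beta$ because $s_i\le\kappa^2/(\la_hn)$. Both algorithms evaluate
$s_i$ only on the pool.

\subsection{Previous analyses}

The following works are the closest to ours, and we indicate what we take from them.

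\medskip\noindent
{\bf The original proof \cite[App.~A]{bless}.} For BLESS, three events are
controlled at each level: the pool approximates the data, the sample approximates
the pool, and the scores in the pool have a small sum. Perturbation bounds for
operators then combine the errors. BLESS-R has its own induction with two further
events. The events are estimated by the scalar Bernstein inequality and by its
intrinsic dimension version for operators. The guarantee is restated in
\cite[App.~C]{dpp}, where a variant of the algorithm is analyzed.

\medskip\noindent
{\bf Chains of regularized matrices \cite{kapralov,wz}.} Induction in the
semidefinite order along a geometrically decreasing regularizer appears in
\cite{kapralov}, where it is attributed to Miller and Peng; see also
\cite[Lemma~3]{wz}. We use this induction, as well as the finite dimensional
formulas \eqref{eq:lev} and \eqref{eq:alev}, for which see \cite{musco}. These
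chain arguments concern a single round of sampling per level, and rely on matrix
concentration theorems. The size of a Bernoulli sample is usually bounded by a
separate Chernoff bound, as in \cite{musco}. This route suits BLESS-R. In BLESS,
however, the selected columns are dependent, and their number and weights depend
on the whole pool.

\medskip\noindent
{\bf Trace exponentials \cite{aw,oliveira,tropp}.} Applying Markov's inequality to
a trace exponential goes back to \cite{aw}, and keeping a deterministic
compensating matrix in the exponent to \cite{oliveira,tropp}. The statement of our
Lemma~\ref{lm:mgf} is known: it follows from \cite[Cor.~3.3 and Lemma~5.8]{tropp},
which rest on Lieb's theorem. We prove it directly. The comparison of logarithmic
and arithmetic means that we use also underlies the mean value trace inequality of
\cite{mackey}. Replacing one summand at a time, using derivatives of the trace
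exponential along a line, is done in \cite{tropp26} by way of Stahl's theorem.
Composing generating functions, as in our Lemma~\ref{lm:tail}, is the classical
way to treat compound scalar distributions.

\subsection{Theoretical guarantees}

Write $C_h=C_{J_h,A_h}$, and let $\preceq$ be the semidefinite order.

\begin{theorem}\label{thm:main}
Let $t>0$, $q>1$, $H\in\N$, $\delta\in(0,1]$ and $\la_0\ge\kappa^2$. Set
\[
\eps=\frac{t}{2t+1},\qquad m=\frac5{\eps^2}\log\frac{4Hn}{\delta}.
\]
Suppose that $(J_h,A_h)_{h=1}^H$ are computed
\begin{enumerate}
\item by Algorithm 1 with $q_1\ge m$ and $q_2\ge\frac32qm$, in which case put $\gamma=q$; or
\item by Algorithm 2 with $q_2\ge\frac32qm$, in which case put $\gamma=1$.
\end{enumerate}
Then, with probability at least $1-\delta$, the following hold for all $h\in[H]$:
\begin{itemize}
\item[(a)] $\displaystyle\frac1{1+t}\,\ell(i,\la_h)\le\alev_{J_h}(i,\la_h)
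\le(1+\min\{t,1\})\,\ell(i,\la_h)$ for all $i\in[n]$;
\item[(b)] $|J_h|\le3\gamma q_2\max\{\deff(\la_h),2\}$;
\item[(c)] $(1-\eps)(C+\la_hI)\preceq C_h+\la_hI\preceq(1+\eps)(C+\la_hI)$.
\end{itemize}
\end{theorem}

We compare this with \cite[Thm.~1]{bless}. The counterexamples mentioned below are
in Appendix~\ref{app:examples}, and Table~\ref{tab} compares the proofs.

\medskip\noindent
{\bf Conclusions.} Part (a) is identical, and (c) is additional. Part (b) is printed
in \cite[Thm.~1]{bless} as $|J_h|\le q_2\deff(\la_h)$, which can fail with
probability one. This is the first correction. The bounds actually derived in
\cite[Thms.~4 and~5]{bless} for the two algorithms are
\[
q_2\max\{3q\,\deff(\la_h),10q\}
\quad\text{and}\quad
3q_2\min\{1+t,2\}\max\{\deff(\la_h),5\}\log\frac{6H}\delta,
\]
and our (b) implies both.

\medskip\noindent
{\bf Hypotheses.} Let $L=\eps^{-2}\log(12Hn/\delta)$, so that $m\le5L$. In
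\cite{bless}, $\la_0=\kappa^2/\min\{t,1\}\ge\kappa^2$. The other conditions there are
not scale invariant and presuppose a normalization, which we take to be
$\kappa\ge1$; ours need none. For BLESS they give $q_1\ge60\kappa^2L$ and
$q_2\ge12q(1+t)L$, which imply ours for all $t$ and $q$. For BLESS-R the printed
condition is $q_2\ge54\kappa^2L$ (the parameter is called $q_1$ there). It implies ours
for $q\le7.2\kappa^2$, for instance when $\la_h$ is halved at each level. For large $q$
the printed claim is false, because $q_2$ must grow linearly with $q$. This is the
second correction, and a factor $q$ is indeed present in \cite[Thm.~5]{bless}. We do
not determine the largest $q$ for which the constant $54$ suffices.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
 & \cite[App.~A]{bless} & This work\\
\midrule
Inductions & one per algorithm & one\\
Events per level & 3 for BLESS, 2 for BLESS-R & 1, the same for both\\
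Auxiliary statements & 15 & 2, and identity \eqref{eq:alev}\\
Tail bounds quoted & operator and scalar Bernstein & Markov\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\section{Supervised learning with leverage scores}

Suppose that $\Kh_{ij}=K(x_i,x_j)$ for a kernel $K$. The map
$v_i\mapsto K(x_i,\cdot)/\sqrt n$ extends to an isometry between the spans of these
vectors. It carries $C$ and $C_h$ to the empirical and the sampled covariance
operators, and all four vanish on the orthogonal complements of the spans. Hence (c)
also holds in the reproducing kernel Hilbert space, where it is the bound
$\nu_h\le1/c_T$ of \cite[Thms.~4 and~5]{bless}. Inverting it extends (a) to points
outside the data set. This bound is also the only guarantee on the sampler used for
the risk of FALKON-BLESS in \cite[App.~B]{bless}, so Theorem~\ref{thm:main} can be
substituted there. We do not revisit that statistical analysis.

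\section{Conclusions}

The guarantees of BLESS and BLESS-R follow from one elementary moment inequality,
applied twice to a matrix of order $n+1$. The probabilistic step uses only that each
round of sampling is unbiased and has small, conditionally independent terms. Two
extensions seem natural: (a) samplers with more than two rounds, where the inequality
can be composed further, and (b) replacing $\log n$ by $\log\deff$ without
lengthening the proof.

\begin{thebibliography}{99}
\bibitem{alaoui} A.~El Alaoui and M.~W. Mahoney. Fast randomized kernel methods with
statistical guarantees. arXiv:1411.0306, 2014.
\bibitem{musco} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method.
In \emph{NIPS}, 2017. arXiv:1605.07583.
\bibitem{squeak} D.~Calandriello, A.~Lazaric, and M.~Valko. Distributed adaptive
sampling for kernel matrix approximation. In \emph{AISTATS}, 2017.
\bibitem{bless} A.~Rudi, D.~Calandriello, L.~Carratino, and L.~Rosasco. On fast
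leverage score sampling and optimal learning. In \emph{NeurIPS}, 2018. arXiv:1810.13258.
\bibitem{dpp} D.~Calandriello, M.~Derezi\'nski, and M.~Valko. Sampling from a $k$-DPP
without looking at all items. In \emph{NeurIPS}, 2020. arXiv:2006.16947.
\bibitem{kapralov} M.~Kapralov, Y.~T. Lee, C.~Musco, C.~Musco, and A.~Sidford. Single
pass spectral sparsification in dynamic streams. In \emph{FOCS}, 2014. arXiv:1407.1289.
\bibitem{wz} D.~P. Woodruff and A.~Zandieh. Near input sparsity time kernel embeddings
via adaptive sampling. In \emph{ICML}, 2020. arXiv:2007.03927.
\bibitem{aw} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum
channels. \emph{IEEE Trans. Inform. Theory}, 48:569--579, 2002.
\bibitem{oliveira} R.~I. Oliveira. Sums of random Hermitian matrices and an inequality
by Rudelson. \emph{Electron. Commun. Probab.}, 15:203--212, 2010. arXiv:1004.3821.
\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices.
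\emph{Found. Comput. Math.}, 12:389--434, 2012. arXiv:1004.4389.
\bibitem{mackey} L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp. Matrix
concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.},
42:906--945, 2014.
\bibitem{tropp26} J.~A. Tropp. Comparison theorems for the extreme eigenvalues of a
random symmetric matrix. arXiv:2603.04365, 2026.
\end{thebibliography}

\appendix

\section{Theoretical Analysis for Algorithms 1 and 2}\label{app:proof}

Lemma~\ref{lm:mgf} treats one round of sampling and Lemma~\ref{lm:tail} treats two.
The theorem follows by applying Lemma~\ref{lm:tail} once per level.

\subsection{Notation}

Matrices are real symmetric, and random variables take finitely many values. We write
\[
F(Y)=\tr e^Y,\qquad \psi(\theta)=e^\theta-1.
\]
For $b>0$, a \emph{$b$-sum} is a finite sum of independent random matrices $X$, each
satisfying $0\preceq X\preceq bI$. A deterministic positive semidefinite matrix is a
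$b$-sum for every $b$, since it can be cut into small equal parts.

\subsection{Preliminary results}

\begin{lemma}\label{lm:mgf}
If $S$ is a $1$-sum, then for every fixed $Y$ and every $\theta\in\R$,
\[
\E F(Y+\theta S)\le F\big(Y+\psi(\theta)\,\E S\big).
\]
\end{lemma}

\begin{proof}
Fix $0\preceq X\preceq I$ and let $g(\tau)=F(Y+\tau X)$, so that
$g'(\tau)=\tr(Xe^{Y+\tau X})$. To differentiate again, use the identity
$e^Q-e^P=\int_0^1e^{rQ}(Q-P)e^{(1-r)P}dr$, whose integrand is the derivative of
$e^{rQ}e^{(1-r)P}$. In an orthonormal basis in which $Y+\tau X=\diag(y_i)$, it gives
\[
0\le g''(\tau)=\sum_{i,j}X_{ij}^2\int_0^1e^{ry_i+(1-r)y_j}\,dr
\le\sum_{i,j}X_{ij}^2\,\frac{e^{y_i}+e^{y_j}}2
=\tr(X^2e^{Y+\tau X})\le g'(\tau),
\]
by convexity of the scalar exponential and $X^2\preceq X$. Thus $g$ is convex and
$e^{-\tau}g'(\tau)$ is nonincreasing. By the latter, $g(\tau)-\psi(\tau)g'(0)$ is
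nondecreasing for $\tau\le0$ and nonincreasing for $\tau\ge0$. Hence, for all $\tau\in\R$,
\[
F(Y)+\tau\tr(Xe^Y)\;\le\;F(Y+\tau X)\;\le\;F(Y)+\psi(\tau)\tr(Xe^Y).
\]
Now let $X$ be random. The upper bound for $X$ and the lower bound for $\E X$ give
\[
\E F(Y+\theta X)\le F(Y)+\psi(\theta)\tr\big((\E X)e^Y\big)
\le F\big(Y+\psi(\theta)\E X\big).
\]
Apply this to the summands of $S$ one at a time, conditioning on the remaining ones
and absorbing all other terms into $Y$.
\end{proof}

\begin{lemma}\label{lm:tail}
Let $m>0$ and $0<\eps\le\frac12$. Let $S$ be a random $D\times D$ matrix and $U$ a
random variable. Suppose that $S$ is a $\frac1m$-sum conditionally on $U$, with a
number of terms that may depend on $U$, and that $T=\E[S\mid U]$ is a $\frac1m$-sum.
Let $W=\E S$. Then, with probability at least $1-2De^{-m\eps^2/5}$,
\[
-\tfrac\eps2(W+I)\preceq S-W\preceq\tfrac\eps2(W+I).
\]
\end{lemma}

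\begin{proof}
Let $\varphi=\psi\circ\psi$, $\theta=\pm2\eps/5$ and $Y=-\varphi(\theta)mW$. Applying
Lemma~\ref{lm:mgf} to $mS$ given $U$, and then to $mT$, we get
\[
\E F(Y+\theta mS)\le\E F\big(Y+\psi(\theta)mT\big)\le F\big(Y+\varphi(\theta)mW\big)=D.
\]
The trace exponential is at least the exponential of the largest eigenvalue. So, by
Markov's inequality, outside an event of probability at most $De^{-m\eps^2/5}$,
\[
\theta S\preceq\varphi(\theta)W+\tfrac{\eps^2}5I.
\]
The series $\varphi(\theta)=\theta+\theta^2+\cdots$ has nonnegative coefficients,
$|\theta|\le\frac15$, and $\varphi(\frac15)=0.2478\ldots<\frac14$. Therefore
$\varphi(\theta)-\theta\le25\theta^2(\frac14-\frac15)=\eps^2/5$. Since $W\succeq0$, we
obtain $\theta(S-W)\preceq\frac{\eps^2}5(W+I)$. Divide by $|\theta|$ and use both signs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $B_h=C+\la_hI$. Fix $h\in[H]$ and condition on any outcome of the earlier levels
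for which
\begin{equation}\label{eq:ind}
\tfrac12B_{h-1}\preceq C_{h-1}+\la_{h-1}I\preceq\tfrac32B_{h-1}.
\end{equation}
For $h=1$ this always holds, since $C_0=0$ and $\|C\|\le\tr C\le\kappa^2\le\la_0$. For
$h>1$ it follows from (c) at level $h-1$, since $\eps<\frac12$. We show that (a)--(c)
then hold at level $h$ with probability at least $1-\delta/H$. Summing over the first
level that fails proves the theorem.

\paragraph{The scores.}
Write $\ell_i=\ell(i,\la_h)$. In both algorithms
$s_i=\alev_{J_{h-1}}(i,\la_{h-1}/\gamma)$. From \eqref{eq:ind}, $\gamma\ge1$ and
$B_h\preceq B_{h-1}\preceq qB_h$ we get
\[
\tfrac1{2\gamma}B_h\preceq C_{h-1}+\tfrac{\la_{h-1}}\gamma I\preceq\tfrac{3q}2B_h.
\]
Inversion reverses the order, so \eqref{eq:lev}, \eqref{eq:alev} and $q_2\ge\frac32qm$ give
\begin{equation}\label{eq:scores}
m\ell_i\le q_2s_i\le2\gamma q_2\ell_i.
\end{equation}

\paragraph{One matrix for accuracy and size.}
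Let $w_i=B_h^{-1/2}v_i$, so that $\|w_i\|^2=\ell_i$. Let $j_k$ and $a_k$ be the indices and
weights produced at level $h$, and define the matrices of order $n+1$
\[
Z_i=\begin{pmatrix}w_iw_i^\top&0\\0&\ell_i\end{pmatrix},
\qquad
W=\sum_{i=1}^nZ_i=\begin{pmatrix}B_h^{-1/2}CB_h^{-1/2}&0\\0&\deff(\la_h)\end{pmatrix},
\]
\[
S=\sum_k\frac{Z_{j_k}}{a_k}
=\begin{pmatrix}B_h^{-1/2}C_hB_h^{-1/2}&0\\0&\sum_k\ell_{j_k}/a_k\end{pmatrix}.
\]
By \eqref{eq:scores}, $0\preceq Z_i\preceq\ell_iI\preceq(q_2s_i/m)I$; in particular
$Z_i=0$ if $s_i=0$. We check, for each algorithm, that $S$ satisfies the hypotheses of
Lemma~\ref{lm:tail} with mean $W$, and that
\begin{equation}\label{eq:size}
|J_h|\le1+q_2\sum_k s_{j_k}/a_k.
\end{equation}

\emph{Algorithm 1.} The weights are $a_k=Ms_{j_k}/d_h\ge q_2s_{j_k}$. So $S$ is a
$\frac1m$-sum given the pool $U$, and $\sum_ks_{j_k}/a_k=d_h$, which gives
\eqref{eq:size}. Moreover,
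\[
\E[S\mid U]=M\sum_{r:\,s_{u_r}>0}p_r\,\frac{n}{RMp_r}\,Z_{u_r}=\sum_{r=1}^R\frac nRZ_{u_r}.
\]
This has mean $W$. It is a $\frac1m$-sum because $n\ell_i/R\le1/q_1\le1/m$ by \eqref{eq:lev}.

\emph{Algorithm 2.} Each $i$ is selected independently with probability $p_i$, and then
contributes $Z_i/p_i$. So $\E S=W$. If $p_i<1$, the contribution is at most $I/m$, and if
$p_i=1$, it is deterministic. Hence $S$ is a $\frac1m$-sum, and Lemma~\ref{lm:tail} applies
with $U$ constant. Finally, $a_k\le q_2s_{j_k}$ gives \eqref{eq:size}.

\paragraph{Reading the two blocks.}
We have $2(n+1)e^{-m\eps^2/5}\le\delta/H$. By Lemma~\ref{lm:tail}, with probability at
least $1-\delta/H$,
\[
-\tfrac\eps2(W+I)\preceq S-W\preceq\tfrac\eps2(W+I).
\]
The upper block of $W$ is at most $I$, so the upper blocks give
$-\eps B_h\preceq C_h-C\preceq\eps B_h$, which is (c). Inverting (c) and using
\eqref{eq:alev},
\[
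\frac{\ell_i}{1+\eps}\le\alev_{J_h}(i,\la_h)\le\frac{\ell_i}{1-\eps}.
\]
This gives (a), because $\eps\le t$ and $\frac1{1-\eps}=1+\frac t{1+t}\le1+\min\{t,1\}$.
As $\frac\eps2\le\frac14$, the last diagonal entry gives
$\sum_k\ell_{j_k}/a_k\le\frac54\deff(\la_h)+\frac14$. By \eqref{eq:size},
\eqref{eq:scores} and $\gamma q_2\ge2$,
\[
|J_h|\le1+\gamma q_2\big(\tfrac52\deff(\la_h)+\tfrac12\big)
\le\gamma q_2\big(\tfrac52\deff(\la_h)+1\big)
\le3\gamma q_2\max\{\deff(\la_h),2\},
\]
which is (b).
\end{proof}

\section{More details about the printed statement}\label{app:examples}

The examples below show why Theorem~\ref{thm:main} departs from the wording of
\cite[Thm.~1]{bless}. They are not used in the proof. Take $\kappa=t=H=1$, so that
$\la_0=1$ and $\la_1=1/q$. Let $\Kh_{ij}=1$ for $i,j\le k$, and $\Kh_{ij}=0$ otherwise. Then
\[
\ell(1,\la_1)=\frac1{k+n/q},\qquad
\deff(\la_1)=\frac k{k+n/q}<1,\qquad
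\alev_\emptyset(1,\la_1)=\frac qn.
\]

\noindent
{\bf The size bound.} Let $k=n$. In Algorithm 1 every $s_i$ equals $q/n$, so $d_1=q$ and
$|J_1|\ge qq_2>q\cdot q_2\deff(\la_1)$ on every run. Thus the printed bound fails, and
the factor $q$ in (b) is needed.

The maximum with a constant cannot be dropped either. Let $k=1$, $q=2$ and $\delta=1/n$,
with $q_1$ and $q_2$ at their printed lower bounds. For large $n$, either algorithm selects
index $1$ with probability greater than $\delta$, while $q_2\deff(\la_1)=O(n^{-1}\log n)$.

\medskip\noindent
{\bf The step $q$ in BLESS-R.} Let $q\ge2$ be an integer dividing $n$, and let $k=2n/q$.
Then $\alev_\emptyset(1,\la_1)=3\ell(1,\la_1)$, so (a) fails whenever $J_1$ is empty. For
Algorithm 2 with $q_2\le n/2$, this has probability
\[
(1-q_2/n)^{2n/q}\ge e^{-4q_2/q}.
\]
So (a) requires $q_2\ge\frac q4\log\frac1\delta$. For $\delta=1/n$, the printed condition
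allows $q_2=486\log(12n^2)$, which violates this requirement when $q=4000$ and $n$ is large.

\medskip\noindent
{\bf The normalization of $\kappa$.} Multiplying $\Kh$, $\kappa^2$ and all $\la_h$ by $c>0$
changes neither the scores nor the algorithms, but multiplies the printed lower bound on
$q_1$ by $c$. For small $c$, that bound allows $R=1$ in Algorithm 1. With $q=4$ and $k=n/2$,
the list $J_1$ is then empty with probability $\frac12$, and (a) fails as above. Hence the
printed conditions presuppose a lower bound on $\kappa$.

\end{document}
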